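# THE MAXIMAL ELEMENTS OF THE WEIR-MOND DUAL IN CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Boţ and Wanka proved that six duals of a convex multiobjective problem have the same maximal values under a Slater condition. They asked when the Wolfe and the Weir-Mond duals can be added to this list. For differentiable problems of this kind with closed extended image, we show that the only obstruction is a set of infeasible singular points, whose definition involves no second derivatives.

If the data are smooth and the objectives are strongly convex, then every singular point produces a spurious locally maximal value of the Weir-Mond dual. We also characterize the real-valued convex objectives for which this dual has no spurious maximal value under any convex Slater constraint with closed extended image.

Finally, consider $m$ objectives, $n$ variables, a pointed constraint cone in $\mathbb{R}^k$ and convex data with locally Lipschitz derivatives. If $k(n-m+1)\geq m$, then, after almost every linear perturbation, the Slater condition implies that all eight duals have the same maximal values. In all other dimensions there are quadratic counterexamples which survive every small linear perturbation.

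Keywords: Multiobjective dual problems; Sets of maximal elements; Weir-Mond duality; Converse duality; Generic properties

Mathematics Subject Classification: 49N15, 90C25, 90C29

## 1 Preliminaries

This paper addresses a question left open by Boţ and Wanka in their comparison [1], [2] of the duals of the multiobjective problem

$$(P)\quad \underset{x\in\mathcal{A}}{\text{v-min}}\ f(x),\qquad \mathcal{A}=\{x\in\mathbb{R}^n: g(x)\in -K\}.$$

Here $f=(f_1,\dots,f_m)^T$ has proper components $f_i:\mathbb{R}^n\to\overline{\mathbb{R}}$, $g$ maps $\mathbb{R}^n$ into $\mathbb{R}^k$, and $K\subseteq\mathbb{R}^k$ is a closed convex cone with nonempty interior and dual cone $K^*$. The space $\mathbb{R}^m$ is ordered componentwise, $e_1,\dots,e_m$ are its unit vectors and $\mathbf 1$ is their sum. For $D\subseteq\mathbb{R}^m$ we write $vmax\,D$ for the set of maximal elements of $D$. We write $lmax\,D$ for the set of those $d\in D$ which are maximal in the intersection of $D$ with some neighbourhood of $d$. We put

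$$X=\bigcap_{i=1}^m dom f_i,\qquad \Phi=(f,g),\qquad C=\mathbb{R}^m_+\times K,\qquad L(x,q,\lambda)=\lambda^Tf(x)+q^Tg(x).$$

The assumptions used in [2] are

$$(A_f)\ \Big|\ f_1,\dots,f_m \text{ are convex and } \textstyle\bigcap_{i} ri(dom f_i)\neq\emptyset,$$

$$(A_g)\ \Big|\ g \text{ is convex relative to } K, \text{ i.e. } q^Tg \text{ is convex for all } q\in K^*,$$

$$(A_{CQ})\ \Big|\ g(\hat x)\in -int K \text{ for some } \hat x\in\textstyle\bigcap_{i} ri(dom f_i).$$

We need only the image sets of the duals. A vector $d\in\mathbb{R}^m$ belongs to one of the sets below if the corresponding inequality holds for some $\lambda\in int\,\mathbb{R}^m_+$, $q\in K^*$ and $p_1,\dots,p_m\in\mathbb{R}^n$:

$$\begin{aligned}
D_{FL}:&\quad \lambda^Td\le-\textstyle\sum_i\lambda_if_i^*(p_i)-(q^Tg)^*\big(-\sum_i\lambda_ip_i\big),\\
D_{F}:&\quad \lambda^Td\le-\textstyle\sum_i\lambda_if_i^*(p_i)+\inf_{x\in\mathcal A}\big(\sum_i\lambda_ip_i\big)^Tx,\\
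D_{L}:&\quad \lambda^Td\le\textstyle\inf_{x\in\mathbb{R}^n}L(x,q,\lambda),\\
D_{P}:&\quad \lambda^Td\le\textstyle\inf_{x\in\mathcal A}\lambda^Tf(x).
\end{aligned}$$

Under $(A_f)$ and $(A_g)$ one has $D_{FL}=D_L$ ([2, Theorem 3.2]). If $(A_{CQ})$ holds too, then all four sets coincide ([2, Theorem 3.3]), and by [2, (3.8)]

$$vmaxD_1=vmaxD_\alpha=vmaxD_{FL}=vmaxD_F=vmaxD_L=vmaxD_P. \tag{1.1}$$

The sets $D_1$ and $D_\alpha$ belong to two further conjugate duals introduced in [1]. They enter the present paper only through (1.1).

Call $(x,q,\lambda)\in X\times K^*\times int\,\mathbb{R}^m_+$ *stationary* if $x$ minimizes $L(\cdot,q,\lambda)$. Under $(A_f)$ and $(A_g)$ this is equivalent to $0\in\partial(\lambda^Tf)(x)+\partial(q^Tg)(x)$ ([3, Theorem 23.8]). So the Wolfe and the Weir-Mond duals (cf. [2], [4], [5]) have the image sets

$$\begin{aligned}
D_W&=\{f(x)+q^Tg(x)\mathbf 1:\ (x,q,\lambda)\text{ is stationary},\ \mathbf 1^T\lambda=1\},\\
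D_{WM}&=\{f(x):\ (x,q,\lambda)\text{ is stationary},\ q^Tg(x)\ge0\}.
\end{aligned}$$

Remark 6.7 of [2] asks for sufficient or necessary conditions under which $vmaxD_W$ and $vmaxD_{WM}$ can be appended to (1.1). We shall use two more assumptions:

$$(A_G)\ \Big|\ \text{the extended image } G=\Phi(X)+C \text{ is closed},$$

$$(A_D)\ \Big|\ \text{if } (x,q,\lambda) \text{ is stationary, then } x\in int X \text{ and } \Phi \text{ is differentiable at } x.$$

The first goes back to Nakayama (cf. [6] and [2, Remark 4.2]). For real-valued convex data it holds whenever one of the functions $L(\cdot,q,\lambda)$ has bounded sublevel sets. Indeed, the points $x$ which represent a convergent sequence in $G$ are then bounded, and the functions $f_i$ and $p^Tg$, $p\in K^*$, are continuous.

The closest earlier results known to us are the converse duality theorems in the line of Weir [7] and Gulati and Talaat [8]. Theorems of this type apply a multiplier rule to the dual problem. They typically require a definite Hessian of the Lagrangian and, for the Weir-Mond dual, linearly independent gradients $\nabla f_i$. Later work ([9], [10], [11]) extends both duals by means of perturbation functions and establishes weak and strong duality for the extensions.

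Section 2 collects some elementary inclusions. In Section 3 we locate the maximal elements of $D_{WM}$ without any Hessian condition, independence condition or constraint qualification, and we extend (1.1). Section 4 gives conditions which are both necessary and sufficient. In Section 5 we determine the dimensions in which the extension of (1.1) holds generically for smooth data and pointed $K$.

## 2 The relations of inclusion between $vmaxD_L$, $vmaxD_W$ and $vmaxD_{WM}$

Under $(A_f)$ and $(A_g)$ the set $G$ is nonempty and convex. Since $G+C=G$, a linear form which is bounded below on $G$ belongs to $C^*=\mathbb{R}^m_+\times K^*$. We denote the set of Kuhn-Tucker values of $(P)$ by

$$V=\{f(x):\ (x,q,\lambda)\text{ is stationary},\ x\in\mathcal A,\ q^Tg(x)=0\}.$$

The following facts are standard (cf. [2], [9]).

**PROPOSITION 2.1** *Let $(A_f)$ and $(A_g)$ hold. Then:*

*(a) $V\subseteq D_W\cap D_{WM}$ and $D_W\cup D_{WM}\subseteq D_L$;*

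*(b) $V=\{d\in D_L:(d,0)\in G\}$, and $V$ is contained in $vmaxD_L$, $vmaxD_W$ and $vmaxD_{WM}$;*

*(c) if $(A_G)$ holds, then $vmaxD_L=V$.*

*Proof* (a) The first inclusion is clear. If $d\in D_W\cup D_{WM}$ comes from $(x,q,\lambda)$, then $\lambda^Td\le L(x,q,\lambda)=\inf L(\cdot,q,\lambda)$.

(b) Let $d\in D_L$, with multipliers $q,\lambda$, and let $x\in\mathcal A$ satisfy $f(x)\le d$. Then

$$\lambda^Td\le\inf L(\cdot,q,\lambda)\le L(x,q,\lambda)\le\lambda^Tf(x)\le\lambda^Td.$$

Hence $f(x)=d$, $q^Tg(x)=0$ and $(x,q,\lambda)$ is stationary. This gives the description of $V$ and shows that its elements are maximal in $D_L$. By (a) they are maximal in $D_W$ and $D_{WM}$ as well.

(c) Let $d\in D_L\setminus V$, with multipliers $q,\lambda$. By (b), $(d,0)\notin G$. Strict separation yields $(\lambda',q')\in C^*$ such that $\lambda'^Td<\inf_{(y,z)\in G}(\lambda'^Ty+q'^Tz)$. Therefore $(\lambda+\lambda')^Td<\inf L(\cdot,q+q',\lambda+\lambda')$, and $d+t\mathbf 1\in D_L$ for small $t>0$. □

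*Example 2.1* Let $n=k=1$, $K=\mathbb{R}_+$, $f(x)=((x-1)^2,(x+1)^2)^T$ and $g(x)=x^2-\frac14$. All five assumptions hold. Stationarity means $x=(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2+q)$, so $D_{WM}=f((-1,1))$. No two distinct points of this set are comparable. Thus $vmaxD_{WM}=f((-1,1))$, whereas $vmaxD_P=V=f([-\frac12,\frac12])$.

## 3 Conditions for the equality of the sets of maximal elements

Let $\Phi$ be differentiable at $x\in intX$. We denote the Jacobians by $f'(x)$, $g'(x)$, $\Phi'(x)$ and put

$$U(x)=span\{\nabla f_1(x),\dots,\nabla f_m(x)\},$$

$$Q(x)=\{p\in K^*:\ p^Tg(x)\le p^Tg(x')\text{ whenever } f(x')\le f(x)\}.$$

We call $x$ *singular* if the following three conditions hold:

(S1) $\sum_i\mu_i\nabla f_i(x)=0$ for some $\mu\in int\,\mathbb{R}^m_+$;

(S2) $p^Tg(x)>0$ for some $p\in Q(x)$;

(S3) $\nabla(p^Tg)(x)\in U(x)$ for all $p\in Q(x)$.

Let $\mathcal S$ be the set of singular points. By Stiemke's theorem of the alternative, (S1) holds if and only if $f'(x)u\ge0$ implies $f'(x)u=0$. By (S2), no $x'\in\mathcal A$ satisfies $f(x')\le f(x)$. Therefore

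$$\mathcal S\cap\mathcal A=\emptyset\quad\text{and}\quad f(\mathcal S)\cap V=\emptyset. \tag{3.1}$$

*Remark 3.1* Suppose that $x$ satisfies (S1) and is the only solution $x'$ of $f(x')\le f(x)$. The latter is automatic if the $f_i$ are convex and one of them is strictly convex. Then $Q(x)=K^*$. So $x$ is singular exactly when it is infeasible and $U(x)$ contains all the gradients $\nabla(p^Tg)(x)$, $p\in K^*$.

Our main tool perturbs a stationary triple while keeping a lower bound on each summand of the Lagrangian. The use of a quadratic penalty to produce multipliers is classical (cf. [12]). Moving along the range of $\Phi'(x)$ was suggested by the $\mathcal U$-Lagrangian of [13].

**LEMMA 3.1** *Let $(A_f)$, $(A_g)$, $(A_G)$ and $(A_D)$ hold, and let $(x,q,\lambda)$ be stationary. Let $(\lambda,q)=\sum_{i\in I}\ell_i$ be a finite sum of vectors $\ell_i\in C^*$ whose components in $\mathbb{R}^m$ span $\mathbb{R}^m$. Let $u\in\mathbb{R}^n$ and $c\in\mathbb{R}^k$.*

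*Then there are sequences of positive numbers $\varepsilon_r\to0$, of numbers $\theta_i^r\in[\frac12,1]$, and of points $x^r\in X$ and $z^r\in g(x^r)+K$, with the following properties. Put*

$$w^r=(f(x^r),z^r),\qquad(\lambda^r,q^r)=\sum_{i\in I}\theta_i^r\ell_i+\varepsilon_r(0,z^r-c).$$

*(a) The linear form $(\lambda^r,q^r)$ attains its minimum over $G$ at $w^r$, the triple $(x^r,q^r,\lambda^r)$ is stationary, and $(q^r)^Tg(x^r)=(q^r)^Tz^r$.*

*(b) The points $w^r$ converge to some $\bar w\in G$ with $\ell_i^T\bar w=\ell_i^T\Phi(x)$ for all $i\in I$.*

*(c) $\ell_i^Tw^r\ge\ell_i^T\big(\Phi(x)+\varepsilon_r^2\Phi'(x)u\big)$ for all $i\in I$ and all $r$.*

*(d) If $u=0$, then $|z^r-c|\le|g(x)-c|$.*

*Proof* Write $\ell=(\lambda,q)$, $w^0=\Phi(x)$ and $v=\Phi'(x)u$. Stationarity gives $\ell^T(w-w^0)\ge0$ on $G$ and $\ell^T\Phi'(x)=0$, so $\ell^Tv=0$. For $0<\varepsilon\le1$ and $w=(y,z)$ put $s_i(w)=\ell_i^T(w-w^0-\varepsilon^2v)$. With $s^-=\max\{-s,0\}$, consider the finite convex function

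$$\begin{aligned}
J_\varepsilon(w)&=\sum_{i\in I}\max\Big\{s_i(w),\frac{s_i(w)}2\Big\}+\frac\varepsilon2|z-c|^2\\
&=\ell^T(w-w^0)+\frac12\sum_{i\in I}s_i(w)^-+\frac\varepsilon2|z-c|^2 .
\end{aligned}$$

The three terms in the second line are nonnegative on $G$, and $J_\varepsilon(w^0)\le\kappa\varepsilon$ with $\kappa$ independent of $\varepsilon$. Since $|s|=s+2s^-$, every $w\in G$ with $J_\varepsilon(w)\le J_\varepsilon(w^0)$ satisfies

$$|z-c|^2\le2\kappa,\qquad\sum_{i\in I}|s_i(w)|\le5\kappa\varepsilon. \tag{3.2}$$

By the spanning assumption, these points lie in a bounded set independent of $\varepsilon$. As $G$ is closed, $J_\varepsilon$ has a minimizer $w^\varepsilon=(y^\varepsilon,z^\varepsilon)$ on $G$. If $u=0$, then $J_\varepsilon(w^0)=\frac\varepsilon2|g(x)-c|^2$, which gives (d).

Some subgradient $(\lambda^\varepsilon,q^\varepsilon)$ of $J_\varepsilon$ at $w^\varepsilon$, regarded as a linear form, attains its minimum over $G$ at $w^\varepsilon$ ([3, Theorem 27.4]). It equals $\sum_i\theta_i^\varepsilon\ell_i+\varepsilon(0,z^\varepsilon-c)$, where $\theta_i^\varepsilon\in[\frac12,1]$ and

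$$\theta_i^\varepsilon=1\ \text{ if } s_i(w^\varepsilon)>0,\qquad\theta_i^\varepsilon=\tfrac12\ \text{ if } s_i(w^\varepsilon)<0. \tag{3.3}$$

This form is bounded below on $G$, so $q^\varepsilon\in K^*$. Moreover $\lambda^\varepsilon\ge\lambda/2\in int\,\mathbb{R}^m_+$. Choose $x^\varepsilon\in X$ with $w^\varepsilon-\Phi(x^\varepsilon)\in C$. By minimality the form vanishes on this difference. Hence $y^\varepsilon=f(x^\varepsilon)$, and (a) follows.

Select $\varepsilon_r\to0$ so that $w^r=w^{\varepsilon_r}\to\bar w$, $\theta_i^r\to\bar\theta_i$, and the sign of each $s_i^r=\ell_i^T(w^r-w^0-\varepsilon_r^2v)$ does not depend on $r$. Then (3.2) gives (b).

Passing to the limit in (a), we see that $\bar\ell=\sum_i\bar\theta_i\ell_i$ attains its minimum over $G$ at $\bar w$. By (b) it does so at $w^0$ too, whence $\bar\ell^T\Phi'(x)=0$. Consequently

$$\nu=\ell-\bar\ell=\sum_{i\in I}(1-\bar\theta_i)\ell_i$$

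lies in $C^*$ and satisfies $\nu^T\Phi'(x)=0$. Thus $\nu^Tv=0$, and $x$ minimizes the convex function $\nu^T\Phi$ on $X$. Using (3.3) and the constancy of the signs, we obtain

$$0\le\nu^T(w^r-w^0-\varepsilon_r^2v)=\sum_{i\in I}(1-\bar\theta_i)s_i^r=-\frac12\sum_{i\in I}(s_i^r)^-.$$

So no $s_i^r$ is negative, which is (c). □

**THEOREM 3.2** *Let $(A_f)$, $(A_g)$, $(A_G)$ and $(A_D)$ hold. Then*

$$vmaxD_L\subseteq vmaxD_{WM}\subseteq lmaxD_{WM}\subseteq vmaxD_L\cup f(\mathcal S).$$

*Proof* By Proposition 2.1, it suffices to show that every $d\in lmaxD_{WM}\setminus V$ lies in $f(\mathcal S)$. The same proposition gives $(d,0)\notin G$.

Let $(x,q,\lambda)$ be any stationary triple with $f(x)=d$ and $q^Tg(x)\ge0$. We apply Lemma 3.1 with $\ell_0=(0,q)$ and $\ell_i=(\lambda_ie_i,0)$, $i=1,\dots,m$. For every choice of $u$ and $c$, part (b) gives $f(x^r)\to d$ and $z^r\to\bar z$ with $(d,\bar z)\in G$. In particular $\bar z\ne0$. Parts (a) and (c) give

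$$f(x^r)\ge d+\varepsilon_r^2f'(x)u, \tag{3.4}$$

$$(q^r)^Tg(x^r)\ge\tfrac12q^Tg(x)-\varepsilon_r^2|q^Tg'(x)u|+\varepsilon_r(z^r-c)^Tz^r. \tag{3.5}$$

First take $c=0$ and any $u$ with $f'(x)u\ge0$. Since $\bar z\neq0$, the right-hand side of (3.5) is positive for large $r$, so $f(x^r)\in D_{WM}$. By (3.4) and local maximality, $f(x^r)=d$ for large $r$, and $f'(x)u=0$. Hence $x$ satisfies (S1).

The case $u=0$ also produces a stationary triple with $f(x^r)=d$ and $(q^r)^Tg(x^r)>0$. The preceding argument applies to that triple as well. So we may assume from now on that $q^Tg(x)>0$.

If $f(x')\le f(x)$, then $L(x',q,\lambda)\ge L(x,q,\lambda)$ implies $q^Tg(x')\ge q^Tg(x)$. Thus $q\in Q(x)$, and (S2) holds.

Finally, let $p\in Q(x)$, and take $u=0$ and $c=g(x)-p$. The right-hand side of (3.5) tends to $\frac12q^Tg(x)>0$. As before, $f(x^r)=d$ for large $r$. For such $r$ the definition of $Q(x)$ gives $p^Tz^r\ge p^Tg(x^r)\ge p^Tg(x)$. On the other hand, part (d) reads

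$$|z^r-g(x)|^2+2p^T(z^r-g(x))\le0.$$

It follows that $z^r=g(x)$. Therefore $w^r=\Phi(x)$ and $q^r=\theta_0^rq+\varepsilon_rp$. By part (a), $x$ minimizes $L(\cdot,q^r,\lambda^r)$, so that

$$\theta_0^r\nabla(q^Tg)(x)+\varepsilon_r\nabla(p^Tg)(x)\in U(x).$$

Since $\nabla(q^Tg)(x)=-\sum_i\lambda_i\nabla f_i(x)\in U(x)$, we obtain (S3). □

The question in [2] also involves the Wolfe dual. It presents no obstruction here, and we include the short argument for completeness.

**PROPOSITION 3.3** *Under the assumptions of Theorem 3.2, $vmaxD_W=V$.*

*Proof* Let $d\in vmaxD_W$ come from $(x,q,\lambda)$, where $\mathbf 1^T\lambda=1$. Apply Lemma 3.1 with $\ell_i=\lambda_i(e_i,q)$, $i=1,\dots,m$, and with $u=0$, $c=0$. Put $\sigma_r=\mathbf 1^T\lambda^r$. Then $q^r=\sigma_rq+\varepsilon_rz^r$ and $f(x^r)+q^Tz^r\mathbf 1\ge d$. The triple $(x^r,q^r/\sigma_r,\lambda^r/\sigma_r)$ shows that

$$f(x^r)+\big(q^Tz^r+\varepsilon_r\sigma_r^{-1}|z^r|^2\big)\mathbf 1\in D_W.$$

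Maximality forces $z^r=0$ and $f(x^r)=d$. Hence $(d,0)\in G$, and Proposition 2.1 completes the proof. □

Combining these results with those recalled in Section 1 gives the extension of (1.1).

**THEOREM 3.4** *Let $(A_f)$, $(A_g)$, $(A_G)$ and $(A_D)$ hold, and let $\mathcal S=\emptyset$. Then*

$$vmaxD_{FL}=vmaxD_L=vmaxD_W=vmaxD_{WM}. \tag{3.6}$$

*If $(A_{CQ})$ holds too, then*

$$\begin{aligned}
vmaxD_1&=vmaxD_\alpha=vmaxD_{FL}=vmaxD_F\\
&=vmaxD_L=vmaxD_P=vmaxD_W=vmaxD_{WM}.
\end{aligned} \tag{3.7}$$

*Remark 3.2* The first part of the proof of Theorem 3.2 is a converse duality theorem: if $(x,q,\lambda)$ is efficient for the Weir-Mond dual and (S1) fails at $x$, then $f(x)\in V$.

For real-valued convex twice differentiable data this contains the classical type of statement described in Section 1. Linear independence of the $\nabla f_i(x)$ excludes (S1). A positive definite Hessian makes $x$ the only minimizer of $L(\cdot,q,\lambda)$, so this function has bounded sublevel sets and $(A_G)$ holds. The same uniqueness gives $x\in\mathcal A$, by the proof of Proposition 2.1 (b).

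The next two examples show that neither $(A_G)$ nor $(A_D)$ can be omitted, even under $(A_{CQ})$. In both, $K=\mathbb{R}_+$ and no point satisfies (S1).

*Example 3.1* Let $n=1$, $f_1(x)=f_2(x)=\exp(x)$ and $g(x)=x$. There is no stationary triple, so $D_W=D_{WM}=\emptyset$. However, $vmaxD_P=\{0\}$. Only $(A_G)$ fails.

*Example 3.2* Let $m=n=2$, $f(x)=x$ and $g(x)=2|x_1+x_2|+|x_1-x_2|-1$. The set $G$ is polyhedral. Stationarity requires a subgradient of $g$ with negative entries, which forces $x_1+x_2\le0$. The triple $x=(1,-1)^T$, $q=1$, $\lambda=(1,3)^T$ is stationary, and $g(x)=1$. Hence $(1,-1)^T\in vmaxD_{WM}\setminus V$. Only $(A_D)$ fails.

## 4 Necessary and sufficient conditions

For smooth strongly convex objectives and under $(A_{CQ})$, the last inclusion in Theorem 3.2 is an equality.

**THEOREM 4.1** *Let $f_1,\dots,f_m:\mathbb{R}^n\to\mathbb{R}$ be strongly convex with locally Lipschitz gradients. Let $g$ be continuously differentiable, and let $(A_g)$ and $(A_{CQ})$ hold. Then $lmaxD_{WM}$ is the disjoint union of $vmaxD_P$ and $f(\mathcal S)$. In particular,*

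$$vmaxD_P=vmaxD_W=lmaxD_{WM}\iff\mathcal S=\emptyset.$$

*Proof* All five assumptions hold, so $vmaxD_P=vmaxD_W=V$. By Theorem 3.2 and (3.1), it remains to prove that $f(x)\in lmaxD_{WM}$ for $x\in\mathcal S$. With $\mu$ from (S1), the triple $(x,0,\mu)$ is stationary, so $f(x)\in D_{WM}$.

Suppose that $f(x)$ is not locally maximal. Then there are stationary triples $(x^r,q^r,\lambda^r)$ with

$$\mathbf 1^T\lambda^r=1,\quad (q^r)^Tg(x^r)\ge0,\quad f(x^r)\ge f(x),\quad f(x^r)\to f(x),\quad h^r:=x^r-x\ne0.$$

Since $x$ minimizes the strongly convex function $\mu^Tf$, we have $h^r\to0$. By $(A_{CQ})$ there is $\rho>0$ such that $p^Tg(\hat x)\le-\rho|p|$ for all $p\in K^*$. Writing $L_r=L(\cdot,q^r,\lambda^r)$, we get

$$(\lambda^r)^Tf(x^r)\le L_r(x^r)\le L_r(\hat x)\le(\lambda^r)^Tf(\hat x)-\rho|q^r|.$$

So $(q^r)$ is bounded, and hence $\nabla L_r(x)=\nabla L_r(x)-\nabla L_r(x^r)\to0$. By Remark 3.1, $\nabla L_r(x)\in U(x)$. We can therefore write $\nabla L_r(x)=f'(x)^T\beta^r$ with $\beta^r\to0$.

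The vector $f(x^r)-f(x)=f'(x)h^r+O(|h^r|^2)$ is nonnegative, and by (S1) its scalar product with $\mu$ is $O(|h^r|^2)$. Thus the vector itself is $O(|h^r|^2)$, and so is $f'(x)h^r$. If $\gamma>0$ is a common modulus of strong convexity of the $f_i$, then

$$\gamma|h^r|^2\le\big(\nabla L_r(x^r)-\nabla L_r(x)\big)^Th^r=-(\beta^r)^Tf'(x)h^r=o(|h^r|^2).$$

This is a contradiction. □

*Example 4.1* In Theorem 4.1 one cannot replace $lmax$ by $vmax$. Take $f$ and $K$ as in Example 2.1, and let $g(x)=4-x$. Then $\mathcal S=(-1,1)$ and $D_{WM}=f((-1,4])$. This set has the greatest element $f(4)$, so $vmaxD_{WM}=vmaxD_P=\{f(4)\}$.

For $vmax$ we obtain exact criteria by fixing the objective and letting the constraint vary. Call a constraint $(k,K,g)$ *admissible* for $f$ if $(A_g)$, $(A_{CQ})$ and $(A_G)$ hold.

**THEOREM 4.2** *Let $f_1,\dots,f_m:\mathbb{R}^n\to\mathbb{R}$ be convex.*

*(a) The equality $vmaxD_P=vmaxD_{WM}$ holds for all admissible constraints if and only if the $f_i$ have a common minimizer on every compact segment.*

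*(b) Let $f$ be differentiable and let $f(\mathbb{R}^n)+\mathbb{R}^m_+$ be closed. The equalities $vmaxD_P=vmaxD_W=vmaxD_{WM}$ hold for all admissible constraints with differentiable $g$ if and only if one of the following is true: the $f_i$ have a common minimizer on $\mathbb{R}^n$, or no function $\mu^Tf$ with $\mu\in int\,\mathbb{R}^m_+$ has a minimizer on $\mathbb{R}^n$.*

*Proof* For an admissible constraint we have $vmaxD_P=V\subseteq vmaxD_{WM}$.

*Sufficiency.* We first show that

$$d\in vmaxD_{WM}\ \text{ and }\ d\le f(x')\ \text{ for all } x'\in\mathcal A\quad\Longrightarrow\quad d\in V. \tag{4.1}$$

The set $\{y:(y,0)\in G\}$ is nonempty, closed and contained in $d+\mathbb{R}^m_+$. So $\mathbf 1^Ty$ attains its minimum there, at some $\bar y$. Then $\bar y\in D_P=D_L$, and Proposition 2.1 gives $\bar y\in V\subseteq D_{WM}$. By maximality, $d=\bar y$.

In case (a), let $(x,q,\lambda)$ be stationary with $q^Tg(x)\ge0$, and let $x'\in\mathcal A$. Take a common minimizer $x''$ of the $f_i$ on $[x,x']$. From $q^Tg(x')\le0\le q^Tg(x)$ and convexity we get $q^Tg(x'')\le q^Tg(x)$. Since $f(x'')\le f(x)$, stationarity forces $f(x)=f(x'')\le f(x')$. Thus (4.1) applies to every element of $vmaxD_{WM}$.

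In case (b), a singular point $x$ minimizes some $\mu^Tf$ with $\mu\in int\,\mathbb{R}^m_+$. Under the second alternative, $\mathcal S=\emptyset$. Under the first, $x$ minimizes every $f_i$, so $f(x)\notin vmaxD_{WM}$ by (4.1) and (3.1). In either case Theorem 3.2 and Proposition 3.3 give the assertion.

*Necessity.* Suppose that we have $\mu\in int\,\mathbb{R}^m_+$, an index $j$, points $x^0,x^1$ and a number $\gamma$ with $f_j(x^1)<\gamma<f_j(x^0)$. Suppose further that $\pi\ge0$ is a finite convex function which vanishes at $x^0$ and $x^1$, and that $x^0$ minimizes $\mu^Tf+\frac{\mu_j}2\pi$. Put

$$k=1,\qquad K=\mathbb{R}_+,\qquad g=f_j-\gamma+\pi.$$

Then $g(x^1)<0<g(x^0)$, and $(x^0,\frac{\mu_j}2,\mu-\frac{\mu_j}2e_j)$ is stationary. So $f(x^0)\in D_{WM}$.

If $f(x)\ge f(x^0)$ and $f(x)\ne f(x^0)$, then $g(x)\ge g(x^0)$. Every Lagrangian is then larger at $x$ than at $x^0$, and $x$ occurs in no stationary triple. Hence $f(x^0)\in vmaxD_{WM}$. But $f(x^0)\notin V$, because $f_j\le\gamma$ on $\mathcal A$. It remains to find such data for which $(A_G)$ holds.

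In case (a), let $Z$ be a compact segment without a common minimizer. Take $\mu=\mathbf 1$ and a minimizer $x^0$ of $\mathbf 1^Tf$ on $Z$. Then suitable $j$, $x^1\in Z$ and $\gamma$ exist. There is $v\in\partial(\mathbf 1^Tf)(x^0)$ with $v^T(x-x^0)\ge0$ on $Z$, whence

$$\mathbf 1^Tf(x)\ge\mathbf 1^Tf(x^0)-|v|\,dist(x,Z)\qquad\text{for all } x\in\mathbb{R}^n.$$

For $\pi=2(|v|+1)\,dist(\cdot,Z)$, the function $\mathbf 1^Tf+\frac12\pi$ is minimal at $x^0$ and has bounded sublevel sets. Up to a constant it is a Lagrangian, so $(A_G)$ holds.

In case (b), suppose that both alternatives fail. Some $\mu^Tf$ then has a minimizer $x^0$, and $x^0$ does not minimize some $f_j$. Choose $x^1$ and $\gamma$ accordingly, and take $\pi=0$. The set $G$ is the preimage of $f(\mathbb{R}^n)+\mathbb{R}^m_+$ under the continuous map which sends $(y,z)$ to $y$ with $y_j$ replaced by $\min\{y_j,z+\gamma\}$. So $G$ is closed. □

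## 5 Weir-Mond duality for generic problems

In this section $m,n,k\ge1$ and the cone $K$ is pointed, so that $K^*$ spans $\mathbb{R}^k$. For $M\in\mathbb{R}^{(m+k)\times n}$ and $b\in\mathbb{R}^k$, let $(P_{M,b})$ be the problem with the data

$$(\tilde f(x),\tilde g(x))=\Phi(x)+Mx+(0,b).$$

Let $E(M,b)$ be the set $vmaxD_{WM}\setminus vmaxD_L$ for this problem, and put

$$\delta=\min\{n,\ m-1-k(n-m+1)\}.$$

Thus $\delta<0$ exactly when $k(n-m+1)\ge m$. We use two classical results.

*Zalgaller's theorem* ([14]; see also [15, Section 2.3]). Let $B\subseteq\mathbb{R}^N$ be a convex body and $1\le n<N$. Consider the $n$-dimensional subspaces having a translate which lies in a supporting hyperplane of $B$ and contains more than one point of $B$. These subspaces form a null set in the Grassmannian.

*A consequence of Eilenberg's inequality* ([16, 2.10.25]). Let $\delta\ge0$, let $Z$ be a subset of a Euclidean space with finite $(N+\delta)$-dimensional Hausdorff measure, and let $\Psi:Z\to\mathbb{R}^N$ be Lipschitz. Then almost every fibre of $\Psi$ has finite $\delta$-dimensional Hausdorff measure.

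Step 1 of the next proof is a case of the generic closedness of linear images due to Borwein and Moors [17] and to Dinh and Pham [18]. A rank count like the one in Step 3 was used for Pareto sets of unconstrained problems in [19].

**THEOREM 5.1** *Let $K$ be pointed, let $(A_f)$ and $(A_g)$ hold, and let $\Phi:\mathbb{R}^n\to\mathbb{R}^{m+k}$ have a locally Lipschitz derivative. For almost every $M$, the following holds for all $b\in\mathbb{R}^k$.*

*(a) If $k(n-m+1)\ge m$, then $(P_{M,b})$ satisfies (3.6). It satisfies (3.7) whenever it fulfils $(A_{CQ})$.*

*(b) If $k(n-m+1)<m$, then $E(M,b)$ has Hausdorff dimension at most $\delta$.*

*Proof* Every $(P_{M,b})$ fulfils $(A_f)$, $(A_g)$ and $(A_D)$. We remove three null sets of matrices, none of which depends on $b$.

*Step 1: for almost every $M$, $(A_G)$ holds.* Let $R$ be the recession cone of the closed convex set $\{(x,w):w-\Phi(x)\in C\}$. Up to a translation, the extended image $G$ of $(P_{M,b})$ is the image of this set under $(x,w)\mapsto w+Mx$. Put

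$$\begin{aligned}
\mathcal M&=\{M:(u,-Mu)\in R\text{ for some unit vector }u\},\\
\mathcal M_0&=\{M:(u,-Mu-a)\in R\text{ for some }u\in\mathbb{R}^n,\ a\in int\,C\}.
\end{aligned}$$

The set $\mathcal M$ is closed and $\mathcal M_0$ is open. If $M\notin\mathcal M$, then the kernel of the linear map meets $R$ only at $0$, so $G$ is closed ([3, Theorem 9.1]). If $M\in\mathcal M_0$, then $G-ta+C\subseteq G$ for all $t\ge0$, so $G=\mathbb{R}^{m+k}$.

Fix $a$ such that the open unit ball about $a$ lies in $C$. Let $M\in\mathcal M$, with unit vector $u$. For $t>0$ and $\|B\|<t$, the matrix $M'=M-tau^T+B$ belongs to $\mathcal M_0$, because

$$-M'u-(ta-Bu)=-Mu\quad\text{and}\quad ta-Bu\in int\,C.$$

Hence no point of $\mathcal M\setminus\mathcal M_0$ is a density point of this set. By Lebesgue's density theorem the set is null.

*Step 2: for almost every $M$, $Q(x)=K^*$ at all singular points.* Let $A$ consist of the first $m$ rows of $M$. Suppose that $x$ satisfies (S1) for $\tilde f$, with weight $\mu$, and that $\tilde f(x')\le d:=\tilde f(x)$ for some $x'\ne x$. Since $x$ minimizes $\mu^T\tilde f$, we have $\tilde f(x')=d$.

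The $n$-dimensional plane $\{(u,d-Au):u\in\mathbb{R}^n\}$ therefore contains two points of the closed convex set $\{(u,y):f(u)\le y\}$. It also lies in the supporting hyperplane $\mu^T(y+Au)=\mu^Td$ of that set. Apply Zalgaller's theorem to the intersections of the set with the balls of large integer radius about the origin. The map sending $A$ to the graph of $-A$ is a smooth chart of the Grassmannian. So the matrices $A$ for which such $x,x'$ exist form a null set. For all other $A$, Remark 3.1 applies.

*Step 3: the rank count.* If $n\le m-1$, then $\delta=n$, and (b) follows from $E(M,b)\subseteq\tilde f(\mathbb{R}^n)$. Let $n\ge m$, so that $\delta=n-(k+1)(n-m+1)$.

Put $N=(m+k)n$, and let $\Sigma$ be the set of $(m+k)\times n$ matrices of rank at most $m-1$. The matrices of rank $j$ form a manifold of codimension $(m+k-j)(n-j)$. For $j\le m-1$ this number is at least $n-\delta$. Hence $\mathbb{R}^n\times\Sigma$ is a countable union of compact pieces of manifolds of dimension at most $N+\delta$. The map

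$$\Psi:\mathbb{R}^n\times\Sigma\to\mathbb{R}^N,\qquad\Psi(x,B)=B-\Phi'(x),$$

is Lipschitz on each piece.

Let $M$ avoid the null sets of Steps 1 and 2, and let $x$ be singular for $(P_{M,b})$. By (S3) and Step 2, all rows of $\Phi'(x)+M$ lie in $U(x)$. By (S1), $\dim U(x)\le m-1$. Thus $\mathcal S$ is contained in the projection of $\Psi^{-1}(M)$ onto $\mathbb{R}^n$.

If $\delta<0$, the range of $\Psi$ is a null set. So $\mathcal S=\emptyset$ for almost every $M$, and Theorem 3.4 gives (a). If $\delta\ge0$, Eilenberg's inequality shows that $\Psi^{-1}(M)$ has dimension at most $\delta$ for almost every $M$. By Theorem 3.2, $E(M,b)\subseteq\tilde f(\mathcal S)$. As $\tilde f$ is locally Lipschitz, (b) follows. □

Both the threshold in (a) and the bound in (b) are sharp, for every pointed $K$.

**THEOREM 5.2** *Let $K$ be pointed and $k(n-m+1)<m$. There are strongly convex quadratic functions $f_1,\dots,f_m$ and a quadratic map $g$ with the following property. For all sufficiently small $(M,b)$, the problem $(P_{M,b})$ fulfils $(A_f)$, $(A_g)$, $(A_{CQ})$, $(A_G)$ and $(A_D)$, and $E(M,b)$ contains a nonempty manifold of dimension $\delta$.*

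*Proof* Put $s=\min\{n,m-1\}\ge1$ and $t=n-s$, so that $\delta=s-kt\ge0$. Write $x=(\xi,\eta)\in\mathbb{R}^s\times\mathbb{R}^t$. Split the first $kt$ coordinates of $\xi$ into blocks $\xi^{(1)},\dots,\xi^{(k)}\in\mathbb{R}^t$. If $t=0$, all terms containing $\eta$ are absent.

In $\mathbb{R}^s\times\{0\}$ choose a unit vector $\hat x$, and points $a_1,\dots,a_m$ whose convex hull contains the ball of radius $9$ about the origin in this subspace. Choose $\omega$ such that the closed unit ball about $\omega$ lies in $K$. Then $q^T\omega\ge|q|$ for $q\in K^*$. Define

$$f_i(x)=\tfrac12|x|^2-a_i^Tx,\qquad g(x)=\Big(\tfrac12|x-\hat x|^2-\tfrac14\Big)\omega+\tfrac12\big(\eta^T\xi^{(1)},\dots,\eta^T\xi^{(k)}\big)^T.$$

For $q\in K^*$, the Hessian of $q^T\tilde g$ is

$$(q^T\omega)I+B_q,\qquad\text{where }\ \|B_q\|\le\tfrac12|q|\le\tfrac12q^T\omega. \tag{5.1}$$

So $(A_g)$ holds. The Lagrangians are strongly convex, so $(A_G)$ holds, while $(A_f)$ and $(A_D)$ are clear. Furthermore,

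$$g(\hat x)=-\omega/4,\qquad g(0)=\omega/4\notin-K,\qquad \nabla(q^Tg)(0)=-(q^T\omega)\hat x.$$

Hence, for $(x,M,b)$ near zero, $(A_{CQ})$ holds, $x$ is infeasible, and

$$|\nabla(q^T\tilde g)(x)|\le2q^T\omega\qquad\text{for all } q\in K^*. \tag{5.2}$$

We have $\tilde f_i(x)=\frac12|x|^2-\tilde a_i^Tx$ with $\tilde a_i$ close to $a_i$. Let $H$ be the affine hull of the $\tilde a_i$, let $U$ be the subspace parallel to $H$, and let $\Pi$ be the orthogonal projection onto $U$.

If $t=0$, then $H=\mathbb{R}^n$. If $t>0$, then $m=s+1$ and the $a_i$ are affinely independent. In that case $H=\{(\xi,T\xi+\tau):\xi\in\mathbb{R}^s\}$, where $T$ and $\tau$ depend smoothly on $M$ and vanish at $M=0$.

By the choice of the $a_i$ and continuity on unit vectors, for small $M$ and small $x\in H$ we have

$$\max_i(\tilde a_i-x)^Th\ge8|\Pi h|\qquad\text{for all } h\in\mathbb{R}^n. \tag{5.3}$$

Let $\Gamma$ be the set of those $x\in H$ in a small neighbourhood of $0$ at which $\nabla\tilde g_j(x)\in U$ for $j=1,\dots,k$. If $t=0$, this condition is void. If $t>0$, it consists of the $kt$ equations

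$$\nabla_\eta\tilde g_j(x)=T\nabla_\xi\tilde g_j(x),\qquad x=(\xi,T\xi+\tau),\quad j=1,\dots,k.$$

For $M=0$ these read $\frac12\xi^{(j)}=0$. By the implicit function theorem, $\Gamma$ is a nonempty manifold of dimension $s-kt=\delta$ for all small $M$. The linear functions $\tilde f_i-\tilde f_m$ determine a point of $H$, so $\tilde f$ embeds $H$ in $\mathbb{R}^m$. It therefore suffices to prove that $\tilde f(\Gamma)\subseteq E(M,b)$.

Let $x\in\Gamma$. The gradients $\nabla\tilde f_i(x)=x-\tilde a_i$ lie in $U$. By (5.3), $\tilde f'(x)u\ge0$ implies $\Pi u=0$, and hence $\tilde f'(x)u=0$. So (S1) holds with some $\mu$, and $(x,0,\mu)$ is stationary. Thus $\tilde f(x)\in D_{WM}$. The only minimizer of $\mu^T\tilde f$ is the infeasible point $x$, so $\tilde f(x)\notin V=vmaxD_L$.

To prove maximality, suppose that $(x+h,q,\lambda)$ is stationary, $h\ne0$ and $\tilde f(x+h)\ge\tilde f(x)$. The last inequality and (5.3) give $8|\Pi h|\le\frac12|h|^2$.

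The gradient of the Lagrangian lies in $U$ at $x$ and vanishes at $x+h$. With $\sigma=\mathbf 1^T\lambda+q^T\omega$, it follows that $\sigma h+B_qh\in U$. By (5.1),

$$\sigma|h-\Pi h|\le|B_qh|\le\tfrac\sigma2|h|.$$

Thus $|\Pi h|\ge\frac12|h|$, and we conclude that $|h|\ge8$.

On the other hand, $x+h$ is the only minimizer of the Lagrangian, and $\lambda^T\tilde f(x+h)\ge\lambda^T\tilde f(x)$. Together with (5.1) and (5.2), this yields

$$0>q^T\tilde g(x+h)-q^T\tilde g(x)\ge(q^T\omega)\Big(\tfrac14|h|^2-2|h|\Big)\ge0.$$

This contradiction shows that $\tilde f(x)\in vmaxD_{WM}$. □

*Remark 5.1* For one scalar constraint the threshold is $n\ge2m-1$. For two objectives it fails only when $n=1$ or $(n,k)=(2,1)$.

*Remark 5.2* Theorem 4.1 is exact for the locally maximal elements of an individual problem. Theorems 4.2, 5.1 and 5.2 are exact for the maximal elements over families of problems. For an individual problem with $\mathcal S\neq\emptyset$, we do not have a criterion which decides which points of $f(\mathcal S)$ are maximal in the whole of $D_{WM}$. In Example 2.1 all of them are, and in Example 4.1 none is.
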